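\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\In}{\textbf{In}}
\newcommand{\Out}{\textbf{Out}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Joint Compatibility: Characterizing the Cross-Player Restrictions of Learning in Factored Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fudenberg and He (2021) show that learning orders the trembles of certain pairs of players. This paper characterizes all of the cross-player restrictions that index learning imposes when each strategy is a separate bandit arm, lifetimes are geometric, and players with different payoffs learn in the same way. Mixtures of common index rules generate exactly the lotteries over \emph{jointly compatible} pure profiles, which are defined by linear inequalities. For long-lived Bayesians who draw their priors from a common lottery, we characterize both long-run play and the relative rates of transient experiments. The conditions are necessary for all regular priors and discount factors. If responses are totally mixed and payoffs are generic, everything that satisfies them is approximated at each sufficiently high discount factor, by priors that depend on it. This yields an exact refinement for signaling games without payoff ties whose receivers tremble and approximately best respond. When senders strictly prefer a safe outside option, it reduces to the pairwise odds restriction of divinity.
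\end{abstract}

\section{Introduction}

Refinements in the tradition of Selten (1975) select among Nash equilibria by restricting how players tremble away from them. Fudenberg and He (2021) propose to derive such restrictions from learning. They read trembles as experiments, and prove that if one player is more compatible with a strategy than another, in a sense that depends only on static best replies, then agents in the first role use it more often. This comparison motivates their player-compatible equilibrium (PCE). It is a one-way result about two players and one strategy. It leaves open the question that a foundation for trembles has to answer. Suppose the analyst knows the payoffs, and knows that the players learn in the same way, but does not know their priors or their patience. Exactly which patterns of play can occur?

We answer this question for \emph{factored games}, in which a strategy yields information about its own consequences and nothing else, with geometrically distributed lifetimes. The answer rests on one static condition. Assign each player a payoff level. A pure profile is \emph{jointly compatible} if the levels can be chosen, within the range the payoffs permit, so that whenever $i$ uses a strategy that $j$ declines, some conjecture about that strategy gives $i$ at least her level and $j$ at most his. The conjecture may change from pair to pair. The levels may not.

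Section \ref{sec:joint} develops this condition and Section \ref{sec:examples} gives examples. With one safe and one risky strategy it reduces to player compatibility. In general it is stronger, and some of its implications cannot be detected by any two-player test.

Section \ref{sec:index} considers all index rules that are monotone in payoffs and invariant to their affine rescaling. Theorem \ref{thm:index} shows that, for every environment and survival probability, the profiles of lifetime play generated by mixtures of common rules are exactly the lotteries over jointly compatible profiles.

Section \ref{sec:rational} contains the main result, Theorem \ref{thm:bayes}. It concerns rational Bayesian agents who draw their priors from a finite lottery that is the same in every role. As lifetimes grow, their play approaches an explicit polytope. The strategies that no one can use forever are still tried, at relative rates that approach an explicit cone. Conversely, if responses are totally mixed and payoffs are generic, all points of the polytope and the cones can be approximated simultaneously, at every sufficiently high discount factor. The priors that do this have continuous positive densities, and they depend on the discount factor. Under these assumptions, then, no further restriction on long-run play or transient experiments holds for all common priors.

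Section \ref{sec:selection} uses Theorem \ref{thm:bayes} in two ways, both under a no-ties condition. It identifies which self-confirming equilibria with totally mixed responses are limits of steady states. It also gives a necessary and sufficient condition for an equilibrium of a signaling game to be learnable when receivers tremble and approximately best respond. If all senders strictly prefer a safe outside option, the condition is the pairwise odds restriction associated with divinity. Criteria such as D2, which compare one type with several others, can fail completely.

\subsection{Related Work}

\subsubsection{Trembles and Learning}

Proper equilibrium (Myerson, 1978) and extended proper equilibrium (Milgrom and Mollner, 2021) rank trembles by their costs. The learning approach goes back to the steady-state model of Fudenberg and Levine (1993b). Fudenberg and He (2018, 2021) derive pairwise inequalities from it. Fudenberg and He (2020) give a necessary condition and a different sufficient condition for patient stability in signaling games, and Clark and Fudenberg (2021) obtain further restrictions from cheap talk.

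The sharpest recent results hold priors fixed while patience grows. In that limit Fudenberg and He (2026a) obtain Nash equilibrium. Fudenberg and He (2026b) show that, when the planning horizon is proportional to the lifetime, each sender type's rate of experimentation is inversely proportional to a Kullback--Leibler divergence, and they characterize the limiting outcomes of generic signaling games. We instead ask what can happen at a given discount factor as the common prior varies. Our converse applies when patience and survival probability are equal, so it shows that their rates are not uniform over priors.

\subsubsection{Methods}

The running minimum of an index is Weber's (1992) prevailing charge. That an index policy ends on the alternative with the highest running minimum underlies the search results of Kleinberg, Waggoner, and Weyl (2016), Armstrong (2017), and Choi, Dai, and Kim (2018); see also Scully and Terenin (2025). We combine this single-agent idea with the coupling of Fudenberg and He (2018, 2021), which has a counterpart in Babaioff, Kleinberg, and Slivkins (2015). The min--max formula in Lemma \ref{lem:eval} is of the kind used by Chandrasekher, Frick, Iijima, and Le Yaouanq (2022). That a patient agent's Gittins index behaves like an upper confidence bound is due to Chang and Lai (1987); see also Russo (2021). What is new here is the joint characterization and the construction of priors that attain it.

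\section{Joint Compatibility}\label{sec:joint}

\subsection{Factored Games}

A \emph{factored game} has a finite set $I$ of players and a finite set $R$ of strategies. Player $i$ chooses from $S_i\subseteq R$, with $|S_i|\ge2$. Each strategy $r$ has a finite set $A_r$ of \emph{responses}, and is \emph{safe} if $|A_r|=1$. A player $i$ who uses $r$ observes only its response $a\in A_r$, and receives $u_{ir}(a)$. Her expected payoff under a conjecture $q\in\Delta(A_r)$ is $u_{ir}\cdot q$. Her \emph{security payoff} is
\[
m_i=\max_{r\in S_i}\min_{a\in A_r}u_{ir}(a).
\]
An \emph{environment} $p=(p_r)_{r\in R}$ gives the true distribution $p_r\in\Delta(A_r)$ of responses to each strategy. We treat it as given until Section \ref{sec:selection}.

The sender types of a signaling game form a factored game. So does a group of non-interacting players for whom a game is isomorphically factorable, in the sense of Fudenberg and He (2021), under a common labeling of their strategies. A response is then an action profile at the relevant information sets. Section \ref{sec:index} discusses players who interact.

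We identify a pure profile with the corresponding point of $\prod_i\Delta(S_i)$. For a mixed profile $x$ we write $x(r)=(x_i(r))_{i\in I}$, with $x_i(r)=0$ if $r\notin S_i$. All distances are in the maximum norm.

\subsection{Jointly Compatible Profiles}

\begin{defn}
A pure profile $s$ is \emph{jointly compatible} if there are \emph{levels} $\lambda\in\mathbb R^I$ such that:
\begin{enumerate}
\item[(C1)] For each $i$, $\lambda_i\le\max_a u_{is_i}(a)$, and $\min_a u_{ir}(a)\le\lambda_i$ for all $r\in S_i\setminus\{s_i\}$.
\item[(C2)] Whenever $s_i=r$ and $r\in S_j\setminus\{s_j\}$, some $q\in\Delta(A_r)$ satisfies $u_{ir}\cdot q\ge\lambda_i$ and $u_{jr}\cdot q\le\lambda_j$.
\end{enumerate}
It is \emph{confirmed at $p$} if the levels can be chosen so that, in addition, every $i$ satisfies
\begin{enumerate}
\item[(C3)] $\lambda_i\le u_{is_i}\cdot p_{s_i}$.
\end{enumerate}
It is \emph{confirmed at $p$ outside $r$} if (C3) is required only of the players with $s_i\ne r$.
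\end{defn}

Each of these is a system of linear inequalities in the levels and conjectures. In the learning model, $\lambda_i$ will be the lowest value that $i$ has placed on the strategy she ends up using. Condition (C3) reflects the fact that a long-lived agent learns that strategy's true payoff. Any profile of best replies to $p$ is confirmed at $p$: take the true payoffs as levels and the true distributions as conjectures.

A strategy $r$ is \emph{transient} at $p$ if $u_{ir}\cdot p_r<m_i$ for every $i$ with $r\in S_i$, and \emph{viable} otherwise. Nobody who has learned a transient strategy's payoff will keep using it.

\begin{defn}
Let $\Cs$ be the convex hull of the jointly compatible profiles, and $\Cs(p)$ the convex hull of the profiles confirmed at $p$. For transient $r$, the \emph{tremble cone} $\Ts_r(p)\subseteq\mathbb R^I_+$ is the convex cone generated by the vectors $(\mathbf 1\{s_i=r\})_{i\in I}$, where $s$ ranges over the profiles confirmed at $p$ outside $r$.
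\end{defn}

A profile is \emph{strictly} confirmed if all of the inequalities in (C1)--(C3) that apply to it can be made strict. There are \emph{no ties at $p$} if every profile confirmed at $p$ is strictly so, and likewise outside each $r$.

\begin{prop}\label{prop:generic}
Fix a factored game and any environment $p$. For Lebesgue-almost every vector of constants $(b_{ir})$, the game with payoffs $u_{ir}(a)+b_{ir}$ has no ties at $p$.
\end{prop}

All proofs are in the Appendix.

\subsection{Joint Compatibility and Player Compatibility}

For distinct players with $S_i=S_j$, write $i\succsim_r j$ if $r$ is $i$'s unique best reply to every profile of conjectures $(q_{r'})_{r'\in R}$ against which $r$ is a best reply for $j$. This is player compatibility, except that Fudenberg and He (2021) test only totally mixed conjectures. In a \emph{participation game}, every player has the same two strategies, \In{} and a safe strategy \Out{} that pays $0$.

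\begin{prop}\label{prop:pairwise}
(i) If $i\succsim_r j$, then $x_i(r)\ge x_j(r)$ for every $x\in\Cs$.

(ii) In a participation game, $x\in\Cs$ if and only if $x$ satisfies these inequalities for $r=\In$ and puts no weight on strictly dominated strategies.
\end{prop}

\section{Examples of Joint Compatibility}\label{sec:examples}

The first two examples give restrictions that player compatibility misses. The third gives a natural restriction that learning will turn out not to imply.

\begin{example}[Single crossing]
Let $S_i=S_j$ be totally ordered. Suppose that for all $r>r'$ and all conjectures, if $j$ weakly prefers $r$ to $r'$ then $i$ strictly does. This holds in a job-market signaling game with payoffs equal to wage minus cost, if $i$ has the lower marginal cost of education. Suppose a jointly compatible profile had $s_j=r>r'=s_i$. Applying (C2) to both strategies gives conjectures under which $j$ weakly prefers $r$ and $i$ weakly prefers $r'$, a contradiction. So $x_i$ first-order stochastically dominates $x_j$ for every $x\in\Cs$. Player compatibility in general compares the two players only at the highest and lowest strategies. \hfill$\blacklozenge$
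\end{example}

\begin{example}[A three-player restriction]
Let $I=R=S_i=\{1,2,3\}$ and $u_{ir}(a)=a+b_{ir}$ with $a\in\{0,4\}$. Set $b_{ii}=0$, $b_{i,i+1}=1$ and $b_{i,i-1}=-2$, with subscripts modulo $3$. Consider the profile $s_i=i$. If the expected responses are $(3.5,2,0)$, then players 1 and 2 are both playing strict best replies. By symmetry every pair is strictly best responding to some common conjecture, so no two-player test rejects $s$.

Yet (C2), applied to players $i$ and $i-1$, gives $\lambda_{i-1}\ge\lambda_i+1$, and these three inequalities are inconsistent. Hence $x_1(1)+x_2(2)+x_3(3)\le2$ for every $x\in\Cs$. \hfill$\blacklozenge$
\end{example}

\begin{example}[A covered player]\label{ex:covered}
Consider a participation game in which \In{} has responses $0,1,2$ and payoffs
\[
u_1=(-1,3,-1),\qquad u_2=(-1,-1,3),\qquad u_3=(-2,1,1).
\]
Any conjecture that makes \In{} weakly optimal for player 3 makes it strictly optimal for player 1 or player 2. If the players best responded to a common random conjecture, we would have $x_3(\In)\le x_1(\In)+x_2(\In)$. For the same reason, the D2 criterion of Cho and Kreps (1987) attributes no deviation to player 3.

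Nevertheless $(\Out,\Out,\In)$ satisfies (C1) and (C2) strictly. Take levels $(-\epsilon,-\epsilon,\epsilon)$ for a small $\epsilon>0$. Response 2 separates player 3 from player 1, and response 1 separates her from player 2. The profile is strictly confirmed when response $0$ has probability below $1/3$. When response $0$ is nearly certain, \In{} is transient and its tremble cone contains $(0,0,1)$. \hfill$\blacklozenge$
\end{example}

\section{Index Rules and Joint Compatibility}\label{sec:index}

An agent keeps her role for life and chooses one strategy each period. Responses are independent draws from $p$. She survives each period with probability $\gamma\in[0,1)$. Let $X_i^t$ be her strategy in period $t$, conditional on being alive. Her \emph{lifetime play} is
\[
\phi_i(r)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb P\{X_i^t=r\}.
\]
This is also the share of a stationary population of such agents that uses $r$.

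\begin{defn}
An \emph{evaluation} on a finite set $A$ is a nondecreasing map $V:\mathbb R^A\to\mathbb R$ with $V(bv+c)=bV(v)+c$ for all scalars $b\ge0$ and $c$. An \emph{index rule} specifies an evaluation $V_{r,y}$ on $A_r$ for every strategy $r$ and finite sequence $y$ of responses to $r$. An agent in role $i$ \emph{follows} the rule if she always chooses an $r\in S_i$ that maximizes the \emph{index} $V_{r,y_r}(u_{ir})$, where $y_r$ lists the responses to $r$ that she has seen. Ties may be broken in any way that depends on her role and history.
\end{defn}

Examples include the Gittins index, weighted fictitious play, posterior quantiles, and upper confidence bounds computed from a strategy's own data. A \emph{common population} is a finite lottery over index rules, each with its tie-breaking procedures, from which newborn agents in every role draw.

\begin{thm}\label{thm:index}
Fix a factored game, any environment $p$, and any $\gamma\in[0,1)$. The set of profiles $\phi$ generated by common populations is exactly $\Cs$.
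\end{thm}

The proof uses a static description of joint compatibility.

\begin{lem}\label{lem:eval}
If $(W_r)_{r\in R}$ are evaluations and each $s_i$ maximizes $W_r(u_{ir})$ over $r\in S_i$, then $s$ is jointly compatible with levels $\lambda_i=W_{s_i}(u_{is_i})$. Every jointly compatible profile is a profile of maximizers for some evaluations.
\end{lem}

Because lifetimes are geometric, $\phi_i$ is the distribution of the last strategy that an agent uses. Draw in advance, for each strategy, its sequence of responses and the number of uses after which it would end the agent's life. Her last strategy is then one whose lowest index over those uses is highest. A minimum of evaluations is an evaluation, and the same draws serve for every role. So although the agents gather different data, their last strategies form a jointly compatible profile.

The inclusion $\phi\in\Cs$ also covers the interacting players of Fudenberg and He (2021). For a group whose strategies carry common labels that make the factoring isomorphic for each pair, let $A_r$ be the action profiles at all information sets that are $r$-relevant for some member. Player $i$ sees every coordinate except those of her own role, which do not affect her payoff. Showing them to her would not change her weighted fictitious play index. Under priors that are independent across information sets it would not change her Gittins index either, because conditioning a stopping time on them only randomizes it. This is the mimicking argument of that paper. Thus its two learning rules, with common priors or initial counts, are common index rules, and Theorem \ref{thm:index} with Proposition \ref{prop:pairwise}(i) gives its pairwise inequality for the relation $\succsim_r$.

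\section{Joint Compatibility and Rational Learning}\label{sec:rational}

The rules that we use to attain all of $\Cs$ ignore the data. We now ask what rational agents can do.

\subsection{Rational Agents}

A \emph{regular prior} is a belief about $p$ that is independent across strategies and has, for each $r$ that is not safe, a density that is positive on the interior of $\Delta(A_r)$.\footnote{For senders in a signaling game this agrees with Fudenberg and He (2021). When a response consists of actions at several information sets, our agents allow those actions to be correlated and theirs do not.} An agent with patience $\delta\in[0,1)$ has effective discount factor $\beta=\delta\gamma$. For a belief $\nu$ on $\Delta(A)$ and payoffs $v\in\mathbb R^A$, the Gittins index is
\[
G(v;\nu,\beta)=\sup_{\tau\ge1}\frac{\mathbb E_\nu\sum_{t=1}^\tau\beta^{t-1}v(a_t)}{\mathbb E_\nu\sum_{t=1}^\tau\beta^{t-1}}.
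\]
Here the responses $a_t$ are i.i.d.\ from a distribution drawn from $\nu$, and $\tau$ is a possibly infinite stopping time. A \emph{rational agent} always chooses a strategy with the highest index under her posterior, which is optimal (Gittins, 1979). She may break ties in any way. Since $G(\cdot;\nu,\beta)$ is an evaluation, she follows an index rule.

All agents share $\delta$ and $\gamma$. Newborn agents in every role draw their prior from the same finite lottery over regular priors. Fudenberg and He (2021) allow the same heterogeneity in a footnote to their main theorem.

\subsection{The Characterization}

\begin{thm}\label{thm:bayes}
Fix a factored game and an environment $p$.
\begin{enumerate}
\item[(i)] Fix $\delta<1$ and a finite lottery over regular priors. There are a constant $K$ and a neighborhood of $p$ such that, for every $\gamma<1$ and every environment in that neighborhood, the lifetime play of rational agents satisfies
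\[
\dist(\phi,\Cs(p))\le K(1-\gamma).
\]
Moreover, for every $r$ that is transient at $p$,
\[
\|\phi(r)\|\le K(1-\gamma)\quad\text{and}\quad\dist(\phi(r),\Ts_r(p))\le K(1-\gamma)^2.
\]
\item[(ii)] Suppose $p$ is totally mixed and there are no ties at $p$. Fix $x\in\Cs(p)$, a vector $e_r\in\Ts_r(p)$ for each transient $r$, and $\epsilon>0$. There is $k>0$ such that, for every $\delta$ close enough to $1$, some finite lottery over regular priors gives, for all $\gamma\in[\delta,1)$,
\begin{equation}\label{eq:approx}
\|\phi-x\|<\epsilon\quad\text{and}\quad\left\|\frac{\phi(r)}{k(1-\gamma)\log\frac1{1-\delta}}-e_r\right\|<\epsilon\ \text{ for all transient }r.
\end{equation}
The first inequality holds throughout a neighborhood of $p$ that does not depend on $\epsilon$. If $x$ is pure, a single prior suffices for that inequality.
\end{enumerate}
\end{thm}

The theorem distinguishes two sources of trembles. An agent may settle on an inferior strategy for good, as in Rothschild (1974). Such mistakes do not vanish as lifetimes grow, and $\Cs(p)$ describes them. Or she may try a transient strategy and abandon it. Such experiments have frequency of order at most $1-\gamma$, and the tremble cones describe them.

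The proof of (ii) uses the absence of ties only for the profiles that make up $x$ and the $e_r$. It therefore applies to Example \ref{ex:covered}. When response $0$ is nearly but not entirely certain, player 3 can account for almost all experiments.

To see how the priors are built, take instead $p=(0.2,0.4,0.4)$ in that example, so that \In{} is optimal for everyone. Let the common prior put most of its weight near response 2, a little near response 1, and much less near the truth. Make the first hypothesis fit the data worse than the second. Player 1 stays out from the start. The data then move the others to the second hypothesis, and player 2 quits. Player 3 likes both hypotheses, so she alone learns the truth.

In general, (C2) supplies a different conjecture for each player who is to stay. Patience lets us use them all at once, because a patient agent keeps experimenting as long as some favorable hypothesis has probability well above $1-\beta$. We choose the conjectures that drive out a given player to fit the data equally well, so that they gain and lose credibility together.

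\section{Steady States and Equilibrium Selection}\label{sec:selection}

\subsection{Self-Confirming Equilibria with Common Priors}

Let the environment be a continuous function $p(x)$ of aggregate play. A \emph{steady state} is a profile $x$ that equals lifetime play in the environment $p(x)$. Consider all limits of steady states of rational agents as $\gamma\to1$, over all $\delta<1$ and all finite lotteries over regular priors. Call a point in the closure of this set a \emph{long-run outcome}.

\begin{cor}\label{cor:steady}
Every long-run outcome satisfies $x\in\Cs(p(x))$. Conversely, if $x\in\Cs(p(x))$, $p(x)$ is totally mixed, and there are no ties at $p(x)$, then $x$ is a long-run outcome.
\end{cor}

In a factored game, self-confirming equilibrium (Fudenberg and Levine, 1993a) asks only that every strategy in use pay its user at least her security payoff. The corollary identifies what common priors add to this.

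\subsection{Signaling Games}

Let the players be the sender types of a signaling game, with population shares $\pi_i>0$ and $S_i=R$. An environment is a behavior strategy of the receiver. Delete any signal $r$ with $\max_au_{ir}(a)<m_i$ for all $i$, since it is never sent. If the types send a signal at rates proportional to $y\ne0$, the distribution of its senders is $\mu[y]$, where $\mu[y](i)=\pi_iy_i/\sum_j\pi_jy_j$.

Fix $p$, $\delta$, and a finite lottery over regular priors. A \emph{long-life limit} $(x,e)$ is a joint limit point, as $\gamma\to1$, of $\phi$ and of $\phi(r)/(1-\gamma)$ for the transient $r$. It is \emph{exhaustive} if $x(r)\ne0$ for every viable $r$ and $e_r\ne0$ for every transient $r$. This plays the role of Selten's requirement that trembles be positive. The limiting distribution of the senders of $r$ is then $\mu[x(r)]$ or $\mu[e_r]$.

\begin{defn}
A Nash equilibrium $(x,\alpha)$, with receiver strategy $\alpha$, is \emph{learnable} if for every $\epsilon>0$ there are a totally mixed $p$ within $\epsilon$ of $\alpha$ and an exhaustive long-life limit $(x',e')$ at $p$, for some $\delta>1-\epsilon$, such that $\|x'-x\|<\epsilon$ and each $p_r$ is an $\epsilon$-best reply to the limiting distribution of the senders of $r$.
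\end{defn}

Thus senders learn, while receivers tremble and approximately best respond to the senders they actually meet.

\begin{defn}
A Nash equilibrium $(x,\alpha)$ is a \emph{jointly compatible equilibrium} if:
\begin{enumerate}
\item[(a)] For each $r$ transient at $\alpha$, $\alpha_r$ is a best reply to $\mu[e_r]$ for some nonzero $e_r\in\Ts_r(\alpha)$.
\item[(b)] There is a sequence $x^n\in\Cs(\alpha)$ converging to $x$ such that, for each viable $r$, $x^n(r)\ne0$ and $\alpha_r$ is a best reply to $\lim_n\mu[x^n(r)]$.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:signal}
Let $(x,\alpha)$ be a Nash equilibrium of a signaling game with no ties at $\alpha$. It is learnable if and only if it is a jointly compatible equilibrium.
\end{thm}

By Proposition \ref{prop:generic}, for almost all sender payoffs the hypothesis holds at every pure $\alpha$. The condition is simplest when the senders know their equilibrium payoffs. Let $D_{ir}=\{q\in\Delta(A_r):u_{ir}\cdot q>0\}$.

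\begin{cor}\label{cor:divine}
Suppose $S_i=R$ for all $i$, \Out{} is safe and pays $0$, $u_{ir}\cdot p_r<0$ for all $i$ and $r\ne\Out$, and there are no ties at $p$. Then every $r\ne\Out$ is transient, and
\[
\Ts_r(p)=\{y\in\mathbb R_+^I:\ y_i\ge y_j\text{ if }D_{jr}\subseteq D_{ir},\ \ y_j=0\text{ if }D_{jr}=\emptyset\}.
\]
If $p$ is totally mixed, a single regular prior achieves both inequalities in \eqref{eq:approx} at $p$.
\end{cor}

So, absent ties, strict pooling on \Out{} is learnable exactly when each off-path response is a best reply to a belief with two properties. It excludes the types who cannot gain, and it does not lower the prior odds of $i$ against $j$ when $i$ gains from every response from which $j$ gains. This is the odds restriction associated with divinity (Banks and Sobel, 1987), applied once, to pairs of types, and over all of the receiver's responses. In a participation game, the proof of Proposition \ref{prop:pairwise}(ii) shows that the cone consists of the player-compatible trembles that avoid strictly dominated strategies. There the inequalities behind PCE cannot be improved.

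\section{Concluding Discussion}

Players who share a prior do not come to share beliefs, because they gather different data. In factored games, what remains of the common prior is that any two of them can explain their different choices by one conjecture, measured against levels that are consistent across all pairs. Theorem \ref{thm:bayes} shows that, together with learning the payoffs of the strategies in use, this exhausts the implications for long-run play and transient experiments, provided responses are totally mixed and there are no ties.

Several questions remain open. The construction uses total mixing to control how badly each hypothesis fits the data, and there may be further restrictions when some responses never occur. There may also be more if all agents have one prior, outside the cases covered by Theorem \ref{thm:bayes}(ii) and Corollary \ref{cor:divine}, or if they believe that the components of a response are independent. Finally, Theorem \ref{thm:signal} does not model how receivers learn.

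\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, M. (2017): ``Ordered Consumer Search,'' \emph{Journal of the European Economic Association}, 15, 989--1024.

Babaioff, M., R. Kleinberg, and A. Slivkins (2015): ``Truthful Mechanisms with Implicit Payment Computation,'' \emph{Journal of the ACM}, 62(2).

Banks, J. S. and J. Sobel (1987): ``Equilibrium Selection in Signaling Games,'' \emph{Econometrica}, 55, 647--661.

Chandrasekher, M., M. Frick, R. Iijima, and Y. Le Yaouanq (2022): ``Dual-Self Representations of Ambiguity Preferences,'' \emph{Econometrica}, 90, 1029--1061.

Chang, F. and T. L. Lai (1987): ``Optimal Stopping and Dynamic Allocation,'' \emph{Advances in Applied Probability}, 19, 829--853.

Cho, I.-K. and D. M. Kreps (1987): ``Signaling Games and Stable Equilibria,'' \emph{Quarterly Journal of Economics}, 102, 179--221.

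Choi, M., A. Y. Dai, and K. Kim (2018): ``Consumer Search and Price Competition,'' \emph{Econometrica}, 86, 1257--1281.

Clark, D. and D. Fudenberg (2021): ``Justified Communication Equilibrium,'' \emph{American Economic Review}, 111, 3004--3034.

Diaconis, P. and D. Freedman (1990): ``On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities,'' \emph{Annals of Statistics}, 18, 1317--1327.

Fudenberg, D. and K. He (2018): ``Learning and Type Compatibility in Signaling Games,'' \emph{Econometrica}, 86, 1215--1255.

Fudenberg, D. and K. He (2020): ``Payoff Information and Learning in Signaling Games,'' \emph{Games and Economic Behavior}, 120, 96--120.

Fudenberg, D. and K. He (2021): ``Player-Compatible Learning and Player-Compatible Equilibrium,'' \emph{Journal of Economic Theory}, 194, 105238; arXiv:1712.08954.

Fudenberg, D. and K. He (2026a): ``Patient Learning in Endogenous Environments,'' arXiv:2611.37896.

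Fudenberg, D. and K. He (2026b): ``Off-Path Experimentation and Equilibrium Selection,'' arXiv:2612.39646.

Fudenberg, D. and D. K. Levine (1993a): ``Self-Confirming Equilibrium,'' \emph{Econometrica}, 61, 523--545.

Fudenberg, D. and D. K. Levine (1993b): ``Steady State Learning and Nash Equilibrium,'' \emph{Econometrica}, 61, 547--573.

Gittins, J. C. (1979): ``Bandit Processes and Dynamic Allocation Indices,'' \emph{Journal of the Royal Statistical Society, Series B}, 41, 148--177.

Kleinberg, R., B. Waggoner, and E. G. Weyl (2016): ``Descending Price Optimally Coordinates Search,'' \emph{Proceedings of the ACM Conference on Economics and Computation}.

Milgrom, P. and J. Mollner (2021): ``Extended Proper Equilibrium,'' \emph{Journal of Economic Theory}, 194, 105258.

Myerson, R. B. (1978): ``Refinements of the Nash Equilibrium Concept,'' \emph{International Journal of Game Theory}, 7, 73--80.

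Rothschild, M. (1974): ``A Two-Armed Bandit Theory of Market Pricing,'' \emph{Journal of Economic Theory}, 9, 185--202.

Russo, D. (2021): ``A Note on the Equivalence of Upper Confidence Bounds and Gittins Indices for Patient Agents,'' \emph{Operations Research}, 69, 273--278.

Scully, Z. and A. Terenin (2025): ``The Gittins Index: A Design Principle for Decision-Making Under Uncertainty,'' arXiv:2506.10872.

Selten, R. (1975): ``Reexamination of the Perfectness Concept for Equilibrium Points in Extensive Games,'' \emph{International Journal of Game Theory}, 4, 25--55.

Weber, R. (1992): ``On the Gittins Index for Multiarmed Bandits,'' \emph{Annals of Applied Probability}, 2, 1024--1033.

\endgroup

\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs for Sections \ref{sec:joint} and \ref{sec:index}}

\subsection{Proof of Proposition \ref{prop:generic}}

Fix $s$ and one of the systems that define confirmation, and suppose it has a solution. Every upper bound on $\lambda_i$ is an expected payoff of $s_i$, and every lower bound is an expected payoff of another strategy. For each $i$, add $\epsilon>0$ to $b_{is_i}$ and $\epsilon/2$ to $\lambda_i$. All of the inequalities become strict. So each line in this direction contains at most one vector $b$ at which the system is solvable but not strictly solvable. Such vectors form a Borel set, which is null by Fubini's theorem. There are finitely many systems. \qed

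\subsection{Proof of Proposition \ref{prop:pairwise}}

(i) Suppose a jointly compatible profile has $s_j=r$ and $s_i=r'\ne r$. By (C2) there are conjectures with
\[
u_{jr}\cdot q_r\ge\lambda_j\ge u_{jr'}\cdot q_{r'}\quad\text{and}\quad u_{ir'}\cdot q_{r'}\ge\lambda_i\ge u_{ir}\cdot q_r.
\]
By (C1), each remaining strategy has a conjecture that gives $j$ at most $\lambda_j$. Then $r$ is a best reply for $j$ and not the unique best reply for $i$, contradicting $i\succsim_rj$. So the inequality holds at every jointly compatible profile, and hence on $\Cs$.

(ii) Necessity follows from (i) and from (C1), which excludes a strictly dominated strategy in a participation game. For sufficiency, let $U_t=\{i:x_i(\In)\ge t\}$ for $t\in(0,1]$. Consider the profile in which exactly $U_t$ plays \In, with $\lambda=0$. No one uses a strictly dominated strategy, so (C1) holds. Condition (C2) is trivial for \Out. If $i\in U_t$ and $j\notin U_t$, then $j\succsim_{\In}i$ fails, which is (C2) for \In. Averaging these profiles over $t$ gives $x$. \qed

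\subsection{Proof of Lemma \ref{lem:eval}}

An evaluation satisfies $\min_av(a)\le V(v)\le\max_av(a)$, which gives (C1). For (C2), let $v=u_{ir}-\lambda_i$ and $w=u_{jr}-\lambda_j$, so that $W_r(v)=0\ge W_r(w)$. Suppose no $q$ has $v\cdot q\ge0\ge w\cdot q$. Then $\max_q\min\{v\cdot q,-w\cdot q\}<0$. By the minimax theorem there are $b\in[0,1]$ and $\epsilon>0$ with $bv\le(1-b)w-\epsilon$ in every coordinate. Applying $W_r$ gives $0\le-\epsilon$, a contradiction.

Conversely, let $s$ be jointly compatible with levels $\lambda$. Define
\[
W_r(v)=\min_{j:\,r\in S_j\setminus\{s_j\}}\ \max\{v\cdot q:\ q\in\Delta(A_r),\ u_{jr}\cdot q\le\lambda_j\},
\]
or $W_r(v)=\max_av(a)$ if there is no such $j$. The constraint sets are nonempty by (C1), so $W_r$ is an evaluation. If $r\in S_j\setminus\{s_j\}$ then $W_r(u_{jr})\le\lambda_j$. If $s_i=r$ then $W_r(u_{ir})\ge\lambda_i$, by (C2) in the first case and (C1) in the second. \qed

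\subsection{Proof of Theorem \ref{thm:index}}\label{app:index}

Since $\Cs$ is convex, it suffices to show $\phi\in\Cs$ for a single rule. Independently for each $r$, draw i.i.d.\ responses $a_{r,1},a_{r,2},\dots$ from $p_r$, and an independent integer $E_r\ge1$ with $\mathbb P\{E_r=n\}=(1-\gamma)\gamma^{n-1}$. Run one agent from each role against these same draws. Her $n$th use of $r$ yields $a_{r,n}$, and she dies as soon as she has used some $r$ for the $E_r$th time.

Given her past, each use of $r$ yields a fresh draw from $p_r$, and independently ends her life with probability $1-\gamma$. So her life has the correct distribution. Her last strategy $s_i$ therefore satisfies
\[
\mathbb P\{s_i=r\}=\sum_{t\ge1}\gamma^{t-1}(1-\gamma)\,\mathbb P\{X_i^t=r\}=\phi_i(r).
\]
Define the random evaluations
\[
W_r=\min_{0\le n<E_r}V_{r,(a_{r,1},\dots,a_{r,n})},
\]
which do not depend on the role. The agent in role $i$ chooses $s_i$ after each number $n<E_{s_i}$ of previous uses. In particular she chooses it in a period when its index is $W_{s_i}(u_{is_i})$. In that period she has used any other $r\in S_i$ fewer than $E_r$ times, so the index of $r$ is at least $W_r(u_{ir})$. Hence $s_i$ maximizes $W_r(u_{ir})$. By Lemma \ref{lem:eval} the random profile $s$ is jointly compatible, and $\phi=\mathbb E[s]\in\Cs$.

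Conversely, given a jointly compatible $s$, take evaluations $W_r$ from Lemma \ref{lem:eval} and set $V_{r,y}=W_r$ for all $y$. An agent in role $i$ who always plays $s_i$ follows this rule. Lotteries over such rules generate all of $\Cs$. \qed

\section{Proof of Theorem \ref{thm:bayes}}

\subsection{Preliminary Lemmas}

\begin{lem}\label{lem:closed}
Fix $p$.
\begin{enumerate}
\item[(i)] For all small $\eta>0$, relaxing (C3) by $\eta$ does not enlarge the set of profiles confirmed at $p$, or the set confirmed at $p$ outside any $r$.
\item[(ii)] A player who satisfies (C1) and (C3) uses a viable strategy. Every viable strategy is used in some profile confirmed at $p$.
\item[(iii)] For $p'$ near $p$, $\Cs(p')\subseteq\Cs(p)$. If there are no ties at $p$, then there are none at $p'$, and the two environments have the same transient strategies, polytope, and tremble cones.
\end{enumerate}
\end{lem}

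\begin{proof}
(i) There are finitely many profiles, and by (C1) the levels, like the conjectures, lie in a compact set.

(ii) Conditions (C1) and (C3) give $u_{is_i}\cdot p_{s_i}\ge m_i$. Conversely, suppose $u_{ir}\cdot p_r\ge m_i$. Let $W_r(v)=v\cdot p_r$, and $W_{r'}(v)=\min_av(a)$ for $r'\ne r$. Some profile of maximizers has $s_i=r$, and its levels in Lemma \ref{lem:eval} satisfy (C3).

(iii) This follows from (i), (ii), and the persistence of strict inequalities.
\end{proof}

The next two lemmas concern one strategy with response set $A$. Write $\hat p_n$ for the empirical distribution of $n$ responses, $\nu_n$ for the posterior from prior $\nu$, and $\KL$ for Kullback--Leibler divergence. The first is a version of the bound of Diaconis and Freedman (1990).

\begin{lem}\label{lem:conc}
Let $p\in\Delta(A)$ and $\eta>0$. There are $\theta,c>0$ and a nonempty open set $B$ of totally mixed distributions, containing $p$ if $p$ is totally mixed, such that for every prior $\nu$ with $\nu(B)>0$,
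\[
\|\hat p_n-p\|\le\theta\quad\Longrightarrow\quad\nu_n\{z:\|z-p\|>\eta\}\le e^{-cn}/\nu(B).
\]
\end{lem}

\begin{proof}
Let $c=\eta^2/4$. Choose a totally mixed $z_0$ with $\KL(p\|z_0)<c$, taking $z_0=p$ if possible. By continuity there are $\theta\le\eta/2$ and a neighborhood $B$ of $z_0$ such that $\KL(\hat p_n\|z)\le c$ for $z\in B$ whenever $\|\hat p_n-p\|\le\theta$. For such samples and $\|z-p\|>\eta$, Pinsker's inequality gives $\KL(\hat p_n\|z)\ge2c$. The likelihood of $z$ is proportional to $\exp(-n\KL(\hat p_n\|z))$.
\end{proof}

\begin{lem}\label{lem:tails}
For each $v\in\mathbb R^A$ and $\eta>0$ there is $K>1$ such that, for all $\beta\in[0,1)$, beliefs $\nu$, and numbers $m$:
\begin{enumerate}
\item[(i)] If $\nu\{z:v\cdot z>m\}\le(1-\beta)/K$, then $G(v;\nu,\beta)\le m+\eta$.
\item[(ii)] If $\nu\{z:v\cdot z\ge m\}\ge K(1-\beta)$, then $G(v;\nu,\beta)\ge m-\eta$.
\end{enumerate}
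\end{lem}

\begin{proof}
Both claims are trivial or vacuous unless $\min v\le m\le\max v$. Let $M=\max v-\min v+\eta$.

(i) Given $z$, the event $\{\tau\ge t\}$ is independent of $a_t$. So
\[
\mathbb E_\nu\sum_{t=1}^\tau\beta^{t-1}(v(a_t)-m)=\mathbb E_\nu\sum_{t=1}^\tau\beta^{t-1}(v\cdot z-m)\le M/K.
\]
The denominator in the index is at least $1$, so $K\ge M/\eta$ suffices.

(ii) Let $Y_t=\sum_{n\le t}(v(a_n)-m+\eta)$. By Hoeffding's inequality and a union bound there is $H>0$, depending only on $M$ and $\eta$, with the following property. Whenever $v\cdot z\ge m$, the event that $Y_t\ge\eta t/2-H$ for all $t$ has probability at least $1/2$ under $z$. Let $\tau$ be the first $t\ge1$ at which this inequality fails. Summation by parts gives
\[
\sum_{t=1}^\tau\beta^{t-1}(v(a_t)-m+\eta)=(1-\beta)\sum_{t\ge1}\beta^{t-1}Y_{\min\{t,\tau\}}.
\]
The right side is always at least $-H-M$. It is at least $\eta/(2(1-\beta))-H$ when $\tau=\infty$, which has probability at least $K(1-\beta)/2$. So its expectation is at least $K\eta/4-H-M$, which is nonnegative for large $K$.
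\end{proof}

\subsection{Proof of Part (i)}

By convexity it suffices to treat one prior. Take $\eta$ as in Lemma \ref{lem:closed}(i), and small enough that $u_{ir}\cdot p_r+\eta<m_i$ whenever $r\in S_i$ is transient. Use the construction of Section \ref{app:index} in an environment $p'$ near $p$, with levels $\lambda_i=W_{s_i}(u_{is_i})$. Note that $\lambda_i\ge m_i$.

Let $N_r$ be the least $n$ such that, after the first $n$ responses to $r$, every $i$ with $r\in S_i$ has index at most $u_{ir}\cdot p_r+\eta$. We have $1-\beta\ge1-\delta$. So by Lemmas \ref{lem:conc} and \ref{lem:tails}(i) there are $\theta$ and $n_0$, independent of $\gamma$, such that $N_r\le n$ whenever $n\ge n_0$ and the first $n$ responses have empirical distribution within $\theta$ of $p_r$. If $\|p'-p\|\le\theta/2$, Hoeffding's inequality then bounds $\mathbb E[N_r]$ by a constant $K_0$.

Call $r$ \emph{unsettled} if $E_r\le N_r$. This has probability at most $K_0(1-\gamma)$, and these events are independent across $r$. If $r$ is settled, then $W_r(u_{ir})\le u_{ir}\cdot p_r+\eta$ for all $i$ with $r\in S_i$.

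When every strategy is settled, $s$ is confirmed at $p$ by Lemma \ref{lem:closed}(i). Since $\phi=\mathbb E[s]$, this gives the first bound. A transient $r$ can be used in $s$ only if it is unsettled, because $\lambda_i\ge m_i$. This gives the second. When all strategies other than $r$ are settled, $s$ is confirmed outside $r$, so this event contributes an element of $\Ts_r(p)$ to $\phi(r)$. The rest of $\phi(r)$ requires both $r$ and another strategy to be unsettled, which has probability at most $|R|K_0^2(1-\gamma)^2$. \qed

\subsection{Designing a Prior for One Strategy}

Fix a totally mixed $p\in\Delta(A)$, with $|A|\ge2$, and write $d(q)=\KL(p\|q)$. A \emph{design} is a finite set $Q$ of totally mixed distributions that contains $p$, together with exponents $\omega:Q\to[0,\infty)$. The \emph{gap} of $q\in Q$ at date $t\ge0$ is
\[
\Gamma_q(t)=\omega(q)+td(q)-\min_{q'\in Q}\{\omega(q')+td(q')\}.
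\]
Let $L=\log\frac1{1-\delta}$. Date $t$ corresponds to $tL$ observations. A sample of size $n$ with response counts $(n_a)$ is \emph{$\theta$-typical} if $|n_a-np(a)|\le\theta(n+L)$ for all $a$. If the responses are drawn from $p'$ with $\|p'-p\|\le\theta/2$, Hoeffding's inequality gives
\begin{equation}\label{eq:typical}
\mathbb P\{\text{the first $n$ responses are not $\theta$-typical}\}\le2|A|e^{-\theta^2(n+L)/2}.
\end{equation}
The next lemma says that the index is governed by the points with gap below $1$.

\begin{lem}\label{lem:prior}
Fix a design, finitely many payoff vectors $v$, and $\eta\in(0,1)$. There are $\theta>0$ and, for each $\delta$ close to $1$, a prior with a continuous positive density, such that for all $\beta\in[\delta^2,\delta]$, every $\theta$-typical sample of any size $n\ge0$, and each $v$,
\[
\max_{q:\,\Gamma_q(n/L)\le1-\eta}v\cdot q-\eta\ \le\ G(v;\nu_n,\beta)\ \le\max_{q:\,\Gamma_q(n/L)\le1+\eta}v\cdot q+\eta.
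\]
\end{lem}

\begin{proof}
Choose $\eta_1$ so that $\|z-z'\|\le\eta_1$ implies $|v\cdot z-v\cdot z'|\le\eta/2$ for each $v$. Take $\theta_0,c_0,B$ from Lemma \ref{lem:conc} for $p$ and $\eta_1$. Choose $T\ge1$ so that $c_0T\ge\omega(p)+2$, and so that $\Gamma_q(t)>2$ for all $q\ne p$ and $t\ge T$.

The log-likelihood ratio of a totally mixed $z$ against $p$ is
\[
-nd(z)+\sum_a(n_a-np(a))\log\frac{z(a)}{p(a)}.
\]
We can therefore choose $\theta\le\theta_0/2$ and closed balls $B_q$ of totally mixed distributions around the points of $Q$, of radius at most $\eta_1$ and with $B_p\subseteq B$, so that the following holds for all $L$. For each $\theta$-typical sample with $n\le TL$ and each $z\in B_q$, this ratio is within $\eta L/4$ of $-nd(q)$.

Let $f_q$ be a continuous density supported in $B_q$, and $f_0$ the uniform density. Let $\omega_0=\omega(p)+3+T\log(1/\min_ap(a))$. Take the prior density proportional to
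\[
e^{-L\omega_0}f_0+\sum_{q\in Q}e^{-L\omega(q)}f_q.
\]
Note that $e^{-L}\le1-\beta\le2e^{-L}$.

Suppose $n\le TL$ and let $t=n/L$. The posterior is a mixture of the updated components. Measuring likelihoods relative to $p$, the unnormalized weight of component $q$ is within a factor $e^{\eta L/4}$ of $e^{-L(\omega(q)+td(q))}$. That of the uniform component is at most $e^{-L(\omega(p)+3)}$. So each component with gap at most $1-\eta$ has posterior weight at least $e^{-L(1-\eta/2)}/(|Q|+1)$. The uniform component and those with gap above $1+\eta$ have total weight at most $(|Q|+1)e^{-L(1+\eta/2)}$. For large $L$, Lemma \ref{lem:tails} with tolerance $\eta/2$ gives both bounds.

Suppose $n>TL$. Then $\|\hat p_n-p\|\le2\theta\le\theta_0$. The prior mass of $B$ is at least $e^{-L\omega(p)}/(|Q|+1)$. By Lemma \ref{lem:conc}, the posterior mass farther than $\eta_1$ from $p$ is at most $(|Q|+1)e^{-2L}$. For large $L$, Lemma \ref{lem:tails} puts the index within $\eta$ of $v\cdot p$. Both maxima in the statement equal $v\cdot p$, by the choice of $T$.
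\end{proof}

Let $(v_i)_{i\in J}$ be finitely many payoff vectors. Say that $q$ \emph{separates} $i$ from $j$ if $v_i\cdot q>0>v_j\cdot q$. Given a design, $i$ is \emph{encouraged} at $t$ if some $q$ with $\Gamma_q(t)<1$ has $v_i\cdot q>0$. She is \emph{discouraged} at $t$ if every $q$ with $\Gamma_q(t)\le1$ has $v_i\cdot q<0$.

\begin{lem}\label{lem:design}
\begin{enumerate}
\item[(a)] Let $U\subseteq J$. Suppose $v_i\cdot p>0$ for $i\in U$, $\min_av_j(a)<0$ for $j\notin U$, and each $i\in U$ can be separated from each $j\notin U$. Then some design encourages each $i\in U$ at all dates and discourages each $j\notin U$ at some date.
\item[(b)] Suppose $v_i\cdot p<0$ for all $i\in J$. Let $y\in\mathbb R_+^J$ be such that $\max_av_i(a)>0$ whenever $y_i>0$, and $i$ can be separated from $j$ whenever $y_i>y_j$. For all small $\kappa>0$ and all $\zeta>0$, some design encourages each $i$ at all dates $t\le\kappa y_i-\zeta$ and discourages her at some date $t<\kappa y_i+\zeta$. In this design every $q\ne p$ has gap above $1$ at all dates $t\ge\kappa\max_iy_i+\zeta$.
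\end{enumerate}
\end{lem}

\begin{proof}
We begin with two constructions.

\emph{Equal divergences.} Suppose $|A|\ge3$ and $O=\{q\in\Delta(A):v\cdot q>0>w\cdot q\}$ is nonempty. We claim that $d$ takes every sufficiently large value on the totally mixed points of $O$. There is a direction $h\ne0$ with $\sum_ah(a)=0$, $w\cdot h=0$ and $v\cdot h\ge0$. Following it from a point of $O$ shows that $O$ contains a boundary point of the simplex. Being relatively open, $O$ also contains a totally mixed point. The segment between these points lies in $O$. Along it $d$ is continuous and tends to infinity, because $p$ is totally mixed. This proves the claim. Taking $v$ or $w$ constant covers sets defined by a single inequality.

\emph{Chains.} Let $Q_0,\dots,Q_m$ be nonempty finite sets of totally mixed distributions, with $d=d_l$ on $Q_l$ and $d_0>\dots>d_m>0$. Append $Q_{m+1}=\{p\}$ and $d_{m+1}=0$. Given dates $0=t_0<t_1<\dots<t_{m+1}<t_{m+2}=\infty$, give the points of $Q_l$ the exponent $\omega^l$, where
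\[
\omega^0=0,\qquad\omega^{l+1}=\omega^l+t_{l+1}(d_l-d_{l+1}).
\]
Then $(\omega^{l+1}+td_{l+1})-(\omega^l+td_l)=(t_{l+1}-t)(d_l-d_{l+1})$. So every point of $Q_l$ has gap $0$ throughout \emph{phase} $l$, the interval from $t_l$ to $t_{l+1}$. Let $\Delta_0=\min_l(d_l-d_{l+1})$. At a date in phase $l$ at distance at least $h$ from its ends, every point outside $Q_l$ has gap at least $h\Delta_0$.

\emph{Part (a).} A player with $v_j\cdot p<0$ is discouraged at late dates in every design. For each other $j\notin U$, we find a nonempty finite set on which $d$ is constant and $v_j\cdot q<0$, and which contains for each $i\in U$ a point with $v_i\cdot q>0$. The values of $d$ will be positive and distinct across $j$.

If $|A|\ge3$, the first construction provides these sets. If $|A|=2$, the simplex is a segment. The set $\{q:v_j\cdot q<0\}$ is an interval on one side of $p$; let $z_j$ be its endpoint nearer to $p$. For $i\in U$, $v_i\cdot q$ is positive at $p$ and at some point of this interval, hence at $z_j$. So any single point of the interval close enough to $z_j$ will do. As $d$ is strictly monotone on each side of $p$, the values can be made distinct.

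Arrange the sets in a chain by decreasing $d$, with phases longer than $2/\Delta_0$. If there are no such sets, take $Q=\{p\}$. Each $i\in U$ has a favorable point with gap $0$ at every date, and each $j$ with a phase is discouraged at its midpoint.

\emph{Part (b), $|A|\ge3$.} Label the players $1,\dots,m$ so that $y_1\le\dots\le y_m$. Choose dates $0<t_1<\dots<t_{m+1}$ with $\kappa y_l<t_l<\kappa y_l+\zeta/2$ for $l\le m$, and $t_{m+1}<\kappa y_m+\zeta/2$. Let $Q_0$ be nonempty and contain a point with $v_i\cdot q>0$ for each $i$ with $y_i>0$. For $1\le l\le m$, let $Q_l$ be a nonempty set on which $v_l\cdot q<0$, containing a point with $v_i\cdot q>0$ for each $i$ with $y_i>y_l$. By the first construction these sets can be chosen to form a chain with $\Delta_0$ as large as we like.

A date $t<\kappa y_i$ lies in phase $0$ or in a phase $l$ with $y_l<y_i$, so $i$ is encouraged at $t$. For large $\Delta_0$, player $l$ is discouraged at a date less than $\zeta/2$ after $t_l$, and every $q\ne p$ has gap above $1$ from $t_{m+1}+\zeta/2$ onward.

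\emph{Part (b), $|A|=2$.} If $y_i>0$, then $\{q:v_i\cdot q>0\}$ is an interval on one side of $p$; let $z_i$ be its endpoint nearer to $p$. If $y_j<y_i$, then $v_j\cdot q$ is negative at $p$ and at some point of this interval, hence at $z_i$. So a point $q^i$ of the interval close to $z_i$ separates $i$ from all such $j$. Choose these points to be distinct. Set $\omega(p)=0$ and $\omega(q^i)=1-\kappa y_id(q^i)$, which is positive for small $\kappa$. Then
\[
\Gamma_{q^i}(t)=1+(t-\kappa y_i)d(q^i).
\]
So $i$ is encouraged when $t<\kappa y_i$. When $t>\kappa y_j$, the only points with gap at most $1$ are $p$ and points $q^i$ with $y_i>y_j$, so $j$ is discouraged. The last claim also follows from the formula.
\end{proof}

\subsection{Proof of Part (ii)}

Let $\gamma\ge\delta$, so that $\beta\in[\delta^2,\delta]$. We choose a design for each strategy that is not safe, and take the product of the priors from Lemma \ref{lem:prior}. Gaps are continuous and designs are finite. So we can fix $\eta$ in that lemma so that, for large $L$ and typical samples, the following hold.
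\begin{itemize}
\item If $i$ is encouraged throughout a closed interval of dates, the index of $v_i$ is positive whenever $n/L$ is in that interval. (For an unbounded interval, note that only $p$ matters at late dates.)
\item If $j$ is discouraged at $t$, the index of $v_j$ is negative at $n=\lceil tL\rceil$.
\item If $r$ is transient and every $q\ne p_r$ has gap above $1$ from date $t$ onward, then the index of $u_{ir}$ is below $m_i$ for all $n\ge tL$.
\end{itemize}
An agent never chooses a strategy whose index is below $m_i$, since some strategy always has index at least $m_i$.

Draw the responses in advance, as in Section \ref{app:index}, and consider an agent who never dies. Call the draw \emph{good} if every initial segment of every response sequence is typical. By \eqref{eq:typical}, the draw fails to be good with probability $O(e^{-cL})$ for some $c>0$. All estimates below are as $\delta\to1$, uniformly in $\gamma\in[\delta,1)$.

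\emph{Step 1: long-run play.} Let $s$ be strictly confirmed at $p$ with levels $\lambda$. It uses no transient strategy, by Lemma \ref{lem:closed}(ii). Give each transient $r$ the design $Q=\{p_r\}$. Its initial index is then below $m_i$, so it is never used. For each viable $r$ apply Lemma \ref{lem:design}(a) with
\[
J=\{i:r\in S_i\},\qquad U=\{i:s_i=r\},\qquad v_i=u_{ir}-\lambda_i.
\]
The hypotheses are the strict forms of (C1)--(C3). A safe strategy needs no design: by (C1), its payoff is above the level of each user and below that of each other player who has it.

On a good draw, $i$'s index for $s_i$ always exceeds $\lambda_i$. Her index for any other viable strategy falls below $\lambda_i$ within $O(L)$ uses, after which she never returns to it. Hence
\[
1-\phi_i(s_i)\le O(e^{-cL})+(1-\gamma)O(L)=o(1).
\]
By \eqref{eq:typical}, this holds uniformly on a neighborhood of $p$ that depends only on the designs and on $\eta$.

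\emph{Step 2: experiments.} Let $r$ be transient. Let $s$ be strictly confirmed at $p$ outside $r$, with levels $\lambda$ and with $U=\{i:s_i=r\}$ nonempty. We may assume $\lambda_j>u_{jr}\cdot p_r$ for all $j$ with $r\in S_j$. Indeed, if $m_j$ is attained by a strategy other than $s_j$, then $\lambda_j>m_j>u_{jr}\cdot p_r$ by (C1). Otherwise every upper bound on $\lambda_j$ is at least $m_j$, so we can raise $\lambda_j$, if necessary, to a value between $u_{jr}\cdot p_r$ and $m_j$.

For the strategies other than $r$, choose designs as in Step 1. For $r$, apply Lemma \ref{lem:design}(b) with $v_i=u_{ir}-\lambda_i$, with $y$ the indicator of $U$, and with $\zeta<\kappa$.

Consider a good draw. A player $j\notin U$ has index above $\lambda_j$ for $s_j$ forever, so she uses $r$ at most $\zeta L+1$ times. A player $i\in U$ has index above $\lambda_i$ for $r$ as long as she has used it at most $(\kappa-\zeta)L$ times. During that time she can use each other strategy only $O(L)$ times. So she uses $r$ at least $(\kappa-\zeta)L$ times in her first $O(L)$ periods. She uses it at most $(\kappa+\zeta)L+1$ times in all, since its index is then below $m_i$.

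On any draw, an agent stops using $r$ by the first $n\ge(\kappa+\zeta)L$ at which its sample is typical. So by \eqref{eq:typical}, the draws that are not good contribute $O(Le^{-cL})$ to the expected number of uses. Finally $\gamma^{O(L)}\ge\delta^{O(L)}\to1$. Therefore
\[
\left|\frac{\phi_i(r)}{\kappa(1-\gamma)L}-\mathbf 1\{i\in U\}\right|\le\frac\zeta\kappa+o(1),
\]
and no other transient strategy is ever used.

\emph{Step 3: mixing.} Since there are no ties, we can write $x=\sum_sw_s\,s$ and $e_r=\sum_sw_{r,s}(\mathbf 1\{s_i=r\})_i$, with nonnegative weights on profiles of the kinds treated in Steps 1 and 2, and $\sum_sw_s=1$. Let $\bar w=\sum_{r,s}w_{r,s}$. Use the same $\kappa$ in every application of Step 2. Choose $\xi,\zeta>0$ with $\xi\bar w<\min\{\epsilon/2,1\}$ and $\bar w\zeta/\kappa<\epsilon/2$.

Give probability $(1-\xi\bar w)w_s$ to the Step 1 prior for $s$, and probability $\xi w_{r,s}$ to the Step 2 prior for $(r,s)$. Then \eqref{eq:approx} holds with $k=\xi\kappa$ for $\delta$ close to $1$. The first inequality uses only Step 1, whose neighborhoods do not depend on $\epsilon$. If $x$ is pure, it is itself a confirmed profile, and Step 1 supplies a single prior. \qed

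\section{Proofs for Section \ref{sec:selection}}

\subsection{Proof of Corollary \ref{cor:steady}}

If steady states converge to $x$ as $\gamma\to1$, their environments converge to $p(x)$, and Theorem \ref{thm:bayes}(i) gives $x\in\Cs(p(x))$. By Lemma \ref{lem:closed}(iii) this condition is preserved under limits.

For the converse, take $\epsilon$ so small that $p(\cdot)$ maps the closed $\epsilon$-ball of profiles around $x$ into the neighborhood of Theorem \ref{thm:bayes}(ii). Use that theorem's $\delta$ and priors, and fix the tie-breaking for each $\gamma\in[\delta,1)$. Lifetime play is continuous in the environment, being a uniformly convergent series of polynomials. So the map from $x'$ to lifetime play in $p(x')$ is a continuous map of the ball into itself. By Brouwer's theorem the ball contains a steady state for each such $\gamma$, and hence a limit of steady states. Let $\epsilon\to0$. \qed

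\subsection{Proof of Theorem \ref{thm:signal}}

By Lemma \ref{lem:closed}(iii), every $p$ near $\alpha$ has no ties and has the same transient signals, polytope, and cones as $\alpha$.

Suppose $(x,\alpha)$ is learnable, and take long-life limits $(x^n,e^n)$ for a sequence $\epsilon_n\to0$. By Theorem \ref{thm:bayes}(i), $x^n\in\Cs(\alpha)$ and $e^n_r\in\Ts_r(\alpha)$ for large $n$. Pass to a subsequence along which the beliefs $\mu[x^n(r)]$ at viable signals and the vectors $e_r^n/\|e_r^n\|$ at transient signals converge. The cones are finitely generated and so closed, and each $\alpha_r$ is a best reply to the limiting belief. This gives (a) and (b).

Conversely, suppose (a) and (b) hold. Given $\epsilon$, take $n$ large and a totally mixed $p$ close to $\alpha$. Apply Theorem \ref{thm:bayes}(ii) at $p$ to $x^n$ and $(e_r)$, with $\delta>1-\epsilon$ and a tolerance that is small relative to $\epsilon$ and to the norms of the nonzero vectors $x^n(r)$ and $e_r$. Any resulting long-life limit is exhaustive. Its distributions of senders are as close as we like to $\mu[x^n(r)]$ and $\mu[e_r]$, so each $p_r$ is an $\epsilon$-best reply. \qed

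\subsection{Proof of Corollary \ref{cor:divine}}

Here $m_i=0$, so every $r\ne\Out$ is transient. In a profile confirmed outside $r$, some set $U$ uses $r$ and everyone else uses \Out. Strict (C1) forces $\lambda_i>0>\lambda_j$ for $i\in U$ and $j\notin U$, and the levels can be taken arbitrarily close to $0$. So the profile is strictly confirmed outside $r$ if and only if $D_{ir}\ne\emptyset$ for all $i\in U$ and, for all $i\in U$ and $j\notin U$, some $q$ has $u_{ir}\cdot q>0>u_{jr}\cdot q$.

The last condition is equivalent to $D_{ir}\not\subseteq D_{jr}$, because a point of $D_{ir}\setminus D_{jr}$ can be moved slightly toward $p_r$. Thus the generators of $\Ts_r(p)$ are the indicator vectors in the displayed set. They generate that set, since each of its members is the integral of the indicators of its upper level sets.

For the last claim, apply Lemma \ref{lem:design}(b) to each $r$ that is not safe, with $v_i=u_{ir}$, $y=e_r$, and a common $\kappa$. Take the product of the resulting priors. The index of \Out{} is always $0$. So on a good draw, player $i$ uses $r$ between $(\kappa e_r(i)-\zeta)L$ and $(\kappa e_r(i)+\zeta)L+1$ times, all within her first $O(L)$ periods apart from possible delays at a zero index, which can affect only uses beyond the lower bound. The other draws are negligible as in Step 2. For small $\zeta$ this gives the second inequality in \eqref{eq:approx} with $k=\kappa$. The first follows because $\Cs(p)$ contains only the profile in which everyone plays \Out, and $(1-\gamma)L\to0$. \qed

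\end{document}
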